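# On Chaos and Stability of Herding in Opinion Dynamics with Random Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Random Actions model, in which agents on a strongly connected network average their neighbors' Bernoulli actions and eventually herd on a random common action. We generate each action by comparing a belief with a private Gaussian shock, and ask whether the herd changes when all shocks are perturbed by a small amount $\varepsilon$. We first give a necessary and sufficient condition, for arbitrary directed weights, for the two outcomes to become independent as the network grows. This chaotic behavior occurs on tori of dimension one and two. We then prove that the outcome is stable on networks that have comparable centralities and mix like a lattice of dimension greater than two. For the standard examples we find the exact law. If the number of agents tends to infinity and then $\varepsilon\to0$, the herd changes with probability asymptotic to $\kappa/\log(1/\varepsilon)$ times the entropy of the outcome. Here $\kappa=3$ on the three-dimensional torus, $\kappa=2$ on higher-dimensional tori and bounded-degree expanders, and $\kappa=1$ on the complete network.

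## I. Introduction

In the DeGroot model [1], agents repeatedly average the opinions of their neighbors, and the consensus is determined by the initial opinions. Leshem and Scaglione [2] proposed a version in which agent $k$ keeps its belief $X_k[n]\in[0,1]$ private and displays only an action $A_k[n]\sim\mathrm{Bernoulli}(X_k[n])$. Beliefs are updated by

$$X[n+1]=(1-\alpha)X[n]+\alpha TA[n],\tag{1}$$

where $T$ is a matrix of trusts. This is the Random Actions (RA) model. For $\alpha=1$ the actions form a synchronous voter model.

It was asserted in [2] that all agents herd on one action. Abrahamsson, Danev and Larsson [3] pointed out a gap in the argument and studied herding in probability with a stubborn or drifting agent. They later proved almost sure herding [4]. Both papers also draw attention to unpredictability. The first reports that simulations without a stubborn agent look chaotic, and the second stresses that the parameters do not determine the winning action. This suggests a sharper question: could one predict the herd if one knew the random input behind every individual decision, up to a small error?

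Questions of this kind belong to the theory of noise sensitivity [5], known as chaos in the Gaussian setting [6], [7]. The closest earlier result is due to Amir, Angel, Baldasso and Peretz [8]. They showed that the consensus of the continuous-time voter model is sensitive to resampling of its edge clocks on every growing sequence of connected undirected graphs. Stability of the voter model under conservative noises is studied in [9]. For private shocks in the RA model, the answer turns out to depend on the geometry of the network.

## II. Contributions

We characterize chaos on all strongly connected networks by one number, computed from a linear recursion (Proposition 1). For symmetric vertex-transitive networks with equal initial beliefs, the condition is a form of recurrence (Proposition 2).

Our main result, Proposition 3, proves stability under a mixing condition and determines the probability that the herd changes for the networks in Table I. The stability is very weak. On these networks, halving that probability requires squaring $\varepsilon$.

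**Table I.** Probability that the herd changes in a large network. Here $p$ is the probability of herding on action 1, and $\mathrm{Ent}(p)=-p\log p-(1-p)\log(1-p)$. The last three rows are asymptotics as $\varepsilon\to0$, taken after the network size tends to infinity.

| Network | Probability |
|---|---|
| Torus, $d=1,2$ | $2p(1-p)$ for every fixed $\varepsilon$ |
| Torus, $d=3$ | $3\,\mathrm{Ent}(p)/\log(1/\varepsilon)$ |
| Torus, $d\ge4$; bounded-degree expanders | $2\,\mathrm{Ent}(p)/\log(1/\varepsilon)$ |
| Complete network | $\mathrm{Ent}(p)/\log(1/\varepsilon)$ |

Proposition 1 applies the hypercontractive method of [5]–[7]. Proposition 3 uses three known ideas: the Wright–Fisher limit of voter densities [10], [11], the cancellation of opposite discrepancies in monotone couplings [12], and test functions of Yamada–Watanabe type [13], used for threshold-driven diffusions in [14]. The main new ingredients are Lemmas 3 and 4, which determine the density of uncancelled discrepancies up to logarithmic factors.

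## III. Models and Definitions

There are $K\ge2$ agents, $T=(t_{ij})$ is stochastic and irreducible, and $\alpha\in(0,1]$. If $\alpha=1$, we also assume $t_{kk}>0$ for all $k$. Put $W=(1-\alpha)I+\alpha T$. Let $\psi$ be the probability vector with $\psi^{\top}T=\psi^{\top}$, and write $\bar y=\psi^{\top}y$. Absolute values, positive and negative parts $y^\pm$, and other scalar functions act on vectors entrywise.

### A. The RA Model

The initial vector $X[0]$ is deterministic, with $\bar X[0]=p\in(0,1)$. The *shocks* $Z_k[n]$ are independent standard Gaussian variables with distribution function $\Phi$, and

$$A_k[n]=1\{\Phi(Z_k[n])<X_k[n]\}.\tag{2}$$

Almost surely, all beliefs converge to a common limit $H\in\{0,1\}$. For $\alpha<1$ this is [4, Theorem 1]. For $\alpha=1$ it holds because the finite chain $A[n]$ can reach a unanimous state from every state. Since $\bar X[n]$ is a martingale, $\mathbb P(H=1)=p$.

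Define an operator on $K\times K$ matrices by

$$(\mathcal QM)_{ij}=(WMW^{\top})_{ij}-\alpha^2\sum_kt_{ik}t_{jk}M_{kk}.$$

Since $W\ge\alpha T$, this is a sub-stochastic kernel on pairs of agents, and $\mathcal Q\le W\otimes W$. Conditional independence of the actions gives

$$\mathbb E\big[X[n](\mathbf 1-X[n])^{\top}\big]=\mathcal Q^n\big(X[0](\mathbf 1-X[0])^{\top}\big).\tag{3}$$

The diagonal entries of (3) are $h_k[n]=\mathbb E[X_k[n](1-X_k[n])]$. We set

$$\Lambda=\frac{\sum_{k,n}\psi_k^2\,h_k[n]^2}{\sum_{k,n}\psi_k^2\,h_k[n]}.$$

### B. The RA Model with Perturbed Shocks

For $0<\varepsilon<\pi/2$, let $Z'=Z\cos\varepsilon+\tilde Z\sin\varepsilon$, where $\tilde Z$ is an independent copy of $Z$. Running the model from the same initial vector with shocks $Z'$ gives $X'$, $A'$ and $H'$. Our object of study is

$$P_K(\varepsilon)=\mathbb P(H\ne H')=2p(1-p)\big(1-\mathrm{Corr}(H,H')\big).$$

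We consider sequences of networks with $K\to\infty$ and $\alpha,p$ fixed. A sequence is *chaotic* if $\mathrm{Corr}(H,H')\to0$ for every $\varepsilon$. It is *stable* if $\limsup_KP_K(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $D=X-X'$ and $B=A-A'$, and let $\mathcal F_n$ be generated by both families of shocks before time $n$. Let $(Y,J)$ be any of $(X,A)$, $(X',A')$ and $(D,B)$. Given $\mathcal F_n$, the entries of $\zeta[n]=J[n]-Y[n]$ are independent and centered, and

$$Y[n]=W^nY[0]+\alpha\sum_{s<n}W^sT\zeta[n-1-s].\tag{4}$$

### C. Networks That Mix in Dimension $d$

A sequence satisfies condition $(\mathrm M_d)$ if there is a constant $C_0$ such that, for all $K,k,j$ and $s\ge0$,

$$C_0^{-1}\le K\psi_j\le C_0,\qquad |(W^s)_{kj}-\psi_j|\le C_0(s+1)^{-d/2}.$$

No symmetry is required. In the following examples, each agent trusts itself and its neighbors equally.

- The torus $(\mathbb Z/L\mathbb Z)^d$ satisfies $(\mathrm M_d)$, since the eigenvalue of $W$ at frequency $\theta\in(-\pi,\pi]^d$ has modulus at most $e^{-c|\theta|^2}$.
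- Bounded-degree expanders, meaning undirected graphs with bounded degrees and spectral gap bounded below, satisfy $(\mathrm M_d)$ for every $d$.
- The complete network, $t_{ij}=1/K$, satisfies $(\mathrm M_d)$ for every $d$.

## IV. Results

The first proposition characterizes chaos.

**Proposition 1.** *For every network as in Section III,*

$$\tfrac12\Lambda\cos\varepsilon\le\mathrm{Corr}(H,H')\le2(2\Lambda)^{\tan^2(\varepsilon/2)}.$$

*Hence a sequence is chaotic if and only if $\Lambda\to0$.*

We use the following facts about Gaussian variables. All lemmas are proved in the appendix.

**Lemma 1.** *Let $Z$ be a finite standard Gaussian vector, let $Z'$ be its perturbation, and put $r=\cos\varepsilon$.*

*(i) For bounded $f$ and any coordinate $i$,*

$$r\big(\mathbb E[f(Z)Z_i]\big)^2\le\mathbb E[f(Z)f(Z')]\le\big(\mathbb E|f(Z)|^{1+r}\big)^{2/(1+r)}.$$

*(ii) Let $Z^S$ agree with $Z'$ on a set $S$ of coordinates and with $Z$ elsewhere. For $\{0,1\}$-valued $f$ and $g$,*

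$$\mathbb P\big(f(Z)\ne g(Z')\big)\ge\tfrac12\,\mathbb P\big(f(Z)\ne f(Z^S)\big).$$

*(iii) The probability $\iota(x)$ that exactly one of $\Phi(Z_1),\Phi(Z_1')$ is less than $x$ satisfies $\frac\varepsilon4x^2(1-x)^2\le\iota(x)\le\varepsilon$.*

*Proof of Proposition 1.* Put $\xi=A-X$ and $\xi'=A'-X'$. By (4), $H-p=\alpha\sum_{k,n}\psi_k\xi_k[n]$ in mean square, and similarly for $H'$. Terms with different indices $(k,n)$ are orthogonal, also between the two copies. Therefore

$$p(1-p)=\alpha^2\sum_{k,n}\psi_k^2h_k[n],\qquad \mathrm{Cov}(H,H')=\alpha^2\sum_{k,n}\psi_k^2\,\mathbb E\big[\xi_k[n]\xi_k'[n]\big].\tag{5}$$

We have $|\xi_k[n]|\le1$ and $\mathbb E|\xi_k[n]|=2h_k[n]$. Lemma 1(i) bounds the last expectation in (5) by $(2h_k[n])^{1+\gamma}$, where $\gamma=(1-r)/(1+r)=\tan^2(\varepsilon/2)$. Jensen's inequality, with weights proportional to $\psi_k^2h_k[n]$, gives the upper bound.

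Let $\varphi$ be the Gaussian density. Concavity of $\varphi\circ\Phi^{-1}$ gives

$$\big|\mathbb E[\xi_k[n]Z_k[n]]\big|=\mathbb E\,\varphi\big(\Phi^{-1}(X_k[n])\big)\ge\sqrt{2/\pi}\;h_k[n].$$

The lower bound follows from Lemma 1(i) and (5). ∎

The second proposition expresses the criterion through return probabilities.

**Proposition 2.** *Suppose that $T$ is symmetric and invariant under a transitive group of permutations of the agents. Put $g_s=\alpha^2(T^2W^{2s})_{kk}$, $N=\lceil K/\alpha^2\rceil$ and $R=\sum_{s<N}g_s$. Then*

$$\Lambda\le\frac5{p(1-p)R},\qquad\text{and}\qquad\Lambda\ge\frac{p(1-p)}{(1+R)^2}\ \text{ if }X[0]=p\mathbf 1.$$

*Thus $R\to\infty$ implies chaos, and is equivalent to chaos for equal initial beliefs. In particular, tori of dimension one and two are chaotic.*

*Proof.* The sequence $u[n]=(\mathcal Q^n(\mathbf 1\mathbf 1^{\top}))_{kk}$ is non-increasing and independent of $k$. By (3), $h_k[n]\le u[n]$ always, and $h_k[n]=p(1-p)u[n]$ when $X[0]=p\mathbf 1$. For that initial vector, computing $\mathrm{Var}(X_k[n])$ from (4) and using (5) gives

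$$1=u[n]+\sum_{s<n}g_su[n-1-s],\qquad\sum_nu[n]=K/\alpha^2.\tag{6}$$

The sequence $g_s=\alpha^2K^{-1}\mathrm{tr}(T^2W^{2s})$ is non-increasing, so $u[n]\le(1+Rn/N)^{-1}$ for $n\le N$. Since $R\le N\le2K/\alpha^2$,

$$\sum_nu[n]^2\le1+\frac NR+\frac1R\sum_{n\ge N}u[n]\le\frac{5K}{\alpha^2R}.$$

Summing the first identity in (6) gives $N\le(1+R)\sum_{n<N}u[n]$, and hence $\sum_nu[n]^2\ge N/(1+R)^2$. Both bounds now follow from (5).

On the torus, each row of $W^sT$ has at least half its mass on $C(s+1)^{d/2}$ sites. By the Cauchy–Schwarz inequality, $g_s\ge c(s+1)^{-d/2}$. Thus $R\to\infty$ for $d\le2$. ∎

To state the main result, define

$$\kappa_-=\liminf_{\varepsilon\to0}\,\liminf_{K\to\infty}\frac{P_K(\varepsilon)\log(1/\varepsilon)}{\mathrm{Ent}(p)},$$

and define $\kappa_+$ in the same way with upper limits.

**Proposition 3.** *Suppose that $(\mathrm M_d)$ holds for some $d>2$.*

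*(a) The sequence is stable, and $\kappa_+\le\max\{2,\,d/(d-2)\}$.*

*(b) If the positive entries of $T$ are bounded below uniformly in $K$, then $\kappa_-\ge2$. If also $d\ge4$, then $\kappa_-=\kappa_+=2$.*

*(c) For the three-dimensional torus, $\kappa_-=\kappa_+=3$.*

*(d) For the complete network, $\kappa_-=\kappa_+=1$.*

The idea is as follows. The perturbation creates discrepancies of both signs at a rate of order $\varepsilon$. They spread, and cancel when they meet, which leaves a density of about $\varepsilon^{1/\kappa}$. On the time scale of herding, $\bar D$ is therefore a martingale whose variance rate near zero is about $|\bar D|+\varepsilon^{1/\kappa}$. Such a martingale escapes from zero with a logarithmically small probability.

Three lemmas make this precise. In them we assume $(\mathrm M_d)$, with $2<d\le4$ without loss of generality, and we allow **any two** deterministic initial vectors $X[0],X'[0]\in[0,1]^K$. The notation $o(\cdot)$ refers to $K\to\infty$ with the other parameters fixed, and is uniform in the initial vectors. Positive constants $c,C$ do not depend on $K$, $\varepsilon$ or the initial vectors. We fix integers $m=m_K$ with $K^{2/d}\ll m\ll K$, so that

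$$(W^n)_{kj}=(1+o(1))\psi_j\quad\text{uniformly in }k,j\text{ and }n\ge m/2.\tag{7}$$

**Lemma 2.** *There are a number $\Theta\in[cK,CK]$ and a probability vector $F\le C\psi$, depending only on $T$ and $\alpha$, such that for each pair $(Y,J)$ and uniformly in $N$,*

$$\mathbb E\,\bar Y[N]^2-\bar Y[0]^2=\frac1\Theta\sum_{n<N}\mathbb E\Big[F^{\top}|J[n]|-\bar Y[n]^2\Big]+o(1).$$

*On the torus, $F$ is uniform.*

**Lemma 3.** *Let $\varepsilon\le1/3$, $0<\eta<1$ and $\delta_0=\varepsilon^{1-2/d}\log(1/\varepsilon)$. For $N=O(K)$,*

$$\sum_{n<N}\mathbb E\Big[\overline{|D[n]|}-|\bar D[n]|\Big]\le\sum_{n<N}\Big(\eta\,\mathbb E|\bar D[n]|+\frac{C\delta_0}\eta\Big)+o(K).$$

**Lemma 4.** *Let $0<\eta<1/2$. For all small $\varepsilon$ and then all large $K$, we have $\mathbb E\,F^{\top}|B[m]|\ge\rho$ whenever $\eta<\bar X[0]<1-\eta$. In cases (b), (c) and (d), respectively,*

$$\rho=c_\eta\varepsilon^{1/2},\qquad\rho=c_\eta\varepsilon^{1/3}\log^{-6}(1/\varepsilon),\qquad\rho=c_\eta\varepsilon .$$

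*Proof of Proposition 3.* We first pass to continuous time, then bound the quadratic variation of the difference between the copies, and finally apply Itô's formula.

Fix $\eta$ and a small $\varepsilon$, and take any subsequence along which $P_K(\varepsilon)$ has a limit $P$. An increment of $\bar X$ over $N$ steps is a sum of $KN$ martingale differences bounded by $C/K$, so its fourth moment is at most $C(N/K)^2$. The linearly interpolated processes $(\bar X[\Theta t],\bar X'[\Theta t])$ are therefore tight. Along a further subsequence they converge in law to a continuous martingale $(q(t),q'(t))$. Put $x=q-q'$.

We use the following observation. Suppose that $v$ is bounded and lower semicontinuous, and that for $N=O(K)$ and all initial vectors,

$$\mathbb E\,\bar Y[N]^2-\bar Y[0]^2\ge\frac1\Theta\sum_{n<N}\mathbb E\,v(\bar X[n],\bar X'[n])-o(1).$$

By the Markov property, the inequality also holds conditionally from any starting time. Multiply it by a non-negative bounded continuous function of the past, and pass to the limit using Fatou's lemma. If $y$ is the limit of $\bar Y$, this shows that $y^2-\int v\,dt$ is a submartingale, so $d\langle y\rangle\ge v\,dt$. For continuous $v$ the same holds with the inequalities reversed.

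By (7), $\mathbb E F^{\top}A[n]=F^{\top}W^nX[0]=\mathbb E\bar X[n]+o(1)$ for $n\ge m$. Lemma 2 then gives $d\langle q\rangle=q(1-q)\,dt$. Thus $q$, and likewise $q'$, is a Wright–Fisher diffusion started at $p$. If $\tau$ is the time at which $q$ is absorbed in $\{0,1\}$, Itô's formula gives the standard identities

$$\mathbb E\tau=2\,\mathrm{Ent}(p),\qquad\mathbb E\big[q(t)(1-q(t))\big]=p(1-p)e^{-t}.$$

Since $\mathbb E|H-\bar X[n]|=2\,\mathbb E[\bar X[n](1-\bar X[n])]$, it follows that $P=\lim_{t\to\infty}\mathbb E|x(t)|$. The martingale $x$ cannot change sign after $\tau$. Hence

$$\mathbb E|x(t)|\le P=\mathbb E|x(\tau)|.\tag{8}$$

We now bound $\langle x\rangle$. If agent $k$ used the same shock in both copies, its two actions would differ with probability $|D_k|$. By Lemma 1(iii),

$$|D_k[n]|\le\mathbb E\big[|B_k[n]|\mid\mathcal F_n\big]\le|D_k[n]|+\varepsilon.\tag{9}$$

Since $F\le C\psi$,

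$$F^{\top}|D|=|F^{\top}D|+2\min\{F^{\top}D^+,F^{\top}D^-\}\le|F^{\top}D|+C\big(\overline{|D|}-|\bar D|\big).$$

Given $\mathcal F_n$, the variable $F^{\top}D[n+m]$ has mean $\bar D[n]+o(1)$ by (7). Its variance is $O(m/K)$ by (4), because $F^{\top}W^sT\le C\psi^{\top}$. Lemmas 2 and 3, the latter with $\eta/C$ in place of $\eta$, therefore give

$$d\langle x\rangle\le(1+\eta)(|x|+\delta_1)\,dt,\qquad\delta_1=C_\eta\delta_0.\tag{10}$$

On the complete network, $\overline{|D[n]|}-|\bar D[n]|\le2(1-\alpha)^n$ for $n\ge1$, so there (10) holds with $\delta_1=\varepsilon$.

In the other direction, $\mathbb E[F^{\top}|B[n+m]|\mid\mathcal F_n]\ge|\bar D[n]|-o(1)$. In cases (b)–(d), Lemma 4 bounds the same quantity below by $\rho$ when $\eta<\bar X[n]<1-\eta$. In these cases Lemma 2 gives

$$d\langle x\rangle\ge\Big(\max\big\{|x|,\ \rho\,1\{\eta<q<1-\eta\}\big\}-x^2\Big)dt.\tag{11}$$

For $\delta>0$, consider the convex function

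$$f_\delta(z)=(|z|+\delta)\log(1+|z|/\delta)-|z|,\qquad f_\delta''(z)=\frac1{|z|+\delta}.$$

Since $x(0)=0$, Itô's formula gives

$$\mathbb Ef_\delta(x(\tau))=\frac12\,\mathbb E\int_0^\tau\frac{d\langle x\rangle}{|x|+\delta}.\tag{12}$$

Take first $\delta=\delta_1$. By (8), (10) and Jensen's inequality,

$$P\big(\log(P/\delta_1)-1\big)\le f_{\delta_1}(P)\le(1+\eta)\,\mathrm{Ent}(p).$$

So either $P\le\log^{-2}(1/\delta_1)$, or

$$P\le\frac{(1+\eta)\,\mathrm{Ent}(p)}{\log(1/\delta_1)-2\log\log(1/\delta_1)-1}.$$

Letting $\varepsilon\to0$ and then $\eta\to0$ proves (a) and all the upper bounds.

Take next $\delta=\eta\rho$. For $|z|\le1$ we have $f_\delta(z)\le|z|\log(1+1/\delta)$. With $a=\max\{|x|,\rho\}$ we also have $a-x^2\ge a(1-|x|)$ and $|x|+\delta\le(1+\eta)a$. By (8), (11) and (12), for every $t>0$,

$$P\log\Big(1+\frac1{\eta\rho}\Big)\ge\frac1{2(1+\eta)}\Big(\mathbb E\int_0^t1\{\eta<q(s)<1-\eta\}\,ds-tP\Big).$$

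The law of $q$ does not depend on $\varepsilon$, and $P\to0$ as $\varepsilon\to0$ by (a). Let $\varepsilon\to0$, then $t\to\infty$, and then $\eta\to0$. The right side tends to $\frac12\mathbb E\tau=\mathrm{Ent}(p)$. The three values of $\rho$ give $\kappa_-\ge2$, $\kappa_-\ge3$ and $\kappa_-\ge1$, respectively. ∎

## V. A Comparison with Theorem 1.1 in [8]

In [8], a voter copies a neighbor when the clock of their edge rings, and a fraction $\varepsilon$ of the rings is resampled. For independent Bernoulli($p$) initial opinions, the two outcomes have correlation $1/(1+(K-1)\varepsilon)$ on every connected graph. In particular, the complete graph is sensitive.

This does not conflict with Proposition 3 for $\alpha=1$, since sensitivity depends on how the random input is used. Suppose that two equally trusted neighbors act $(1,0)$ in one copy and $(0,1)$ in the other. An agent that copies either neighbor inherits a discrepancy. An agent that averages them and applies (2) does not. Lemma 3 quantifies this cancellation.

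The upper bound in Proposition 1, however, does not use (2). Its proof applies to any rule that produces $A_k[n]$, with the correct conditional probability, from the past and a fresh private Gaussian vector. When $\Lambda\to0$, every such implementation is chaotic.

## VI. Possible Extensions, Open Problems and Conclusions

Our results answer the prediction question from the introduction for the networks in Table I. A forecaster who knows the entire perturbed sequence $Z'$ has minimum mean square error

$$\mathbb E\big(H-\mathbb E[H\mid Z']\big)^2=\tfrac12P_K(\varepsilon^*),\qquad\cos\varepsilon^*=\cos^2\varepsilon,$$

because two conditionally independent samples of $Z$ given $Z'$ have correlation $\cos^2\varepsilon$. On large tori of dimension one or two, this knowledge is asymptotically useless. On the other networks in the table it is useful, but the error decays only as $1/\log(1/\varepsilon)$.

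The following problems remain open.

- How fast may $\varepsilon$ decrease with $K$ before chaos is lost on tori of dimension one and two?
- What is a necessary and sufficient condition for stability? We have characterized chaos, but our condition for stability is only sufficient.
- With a stubborn agent the outcome is fixed. On which networks is the time needed to reach it chaotic?

## Appendix

### Proof of Lemma 1

In the orthonormal Hermite basis, $\mathbb E[f(Z)g(Z')]=\sum_ar^{|a|}\hat f_a\hat g_a$. Taking $g=f$ and keeping one term gives the lower bound in (i). The upper bound is Nelson's hypercontractive inequality [15].

For (ii), let $|a|_S$ be the degree of $a$ in the coordinates of $S$. Then

$$\mathbb E\big(f(Z)-g(Z')\big)^2\ge\sum_a(1-r^{|a|})\hat f_a^2\ge\sum_a(1-r^{|a|_S})\hat f_a^2=\tfrac12\mathbb E\big(f(Z)-f(Z^S)\big)^2.$$

For (iii), put $z=\Phi^{-1}(x)$. The derivative of the bivariate Gaussian distribution function with respect to the correlation equals its density. Hence

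$$\iota(x)=\frac1\pi\int_0^\varepsilon e^{-z^2/(1+\cos\theta)}\,d\theta.$$

The bounds follow, since $x(1-x)\le e^{-z^2/2}$. ∎

### Proof of Lemma 2

We begin with a variance estimate. By $(\mathrm M_d)$ and $W^sT=TW^s$,

$$\sum_k\psi_k\big((W^sT)_{kj}-\psi_j\big)^2\le2C_0(s+1)^{-d/2}\psi_j.$$

The noise terms in (4) are orthogonal. Thus, for all integers $r\ge0$ and $N$,

$$\sum_{n<N}\mathbb E\,\overline{\big(W^rY[n]-\bar Y[n]\mathbf 1\big)^2}\le CK^{2/d}+C(r+1)^{1-d/2}\sum_{n<N}\mathbb E\,\overline{\zeta[n]^2}.\tag{13}$$

The first term bounds the contribution of $Y[0]$, which is at most $\sum_n\min\{4,CK^2(n+1)^{-d}\}$.

Let $\mu=\psi\otimes\psi$, viewed as a row vector on pairs, and let $\Theta$ be the total mass of $\sum_{n\ge0}\mu\mathcal Q^n$. For the model started from $\frac12\mathbf 1$, (3) gives

$$\frac\Theta4=\sum_n\mathbb E\big[\bar X[n](1-\bar X[n])\big]=\sum_n\bar h[n]+\sum_n\mathbb E\,\overline{(X[n]-\bar X[n]\mathbf 1)^2}.$$

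By (5), the first sum on the right is of order $K$. By (13), the second is $O(K)$. So $cK\le\Theta\le CK$.

The probability vector $\omega=\Theta^{-1}\sum_n\mu\mathcal Q^n$ satisfies $\omega\mathcal Q=\omega-\mu/\Theta$. Comparing total masses shows that

$$F_k=\Theta\alpha^2\sum_{i,j}\omega_{ij}t_{ik}t_{jk}$$

defines a probability vector. It is uniform on the torus by symmetry. By (7),

$$\omega\le\omega(W\otimes W)^m+\frac m\Theta\mu\le(1+o(1))\mu.$$

Therefore $\|\omega-\mu\|_1=o(1)$, and $F_k\le C\Theta\psi_k^2\le C\psi_k$.

Finally, $J_k^2=|J_k|$, so

$$\mathbb E\big[Y_i[n+1]Y_j[n+1]\mid\mathcal F_n\big]=\big(\mathcal Q(Y[n]Y[n]^{\top})\big)_{ij}+\alpha^2\sum_kt_{ik}t_{jk}\,\mathbb E\big[|J_k[n]|\mid\mathcal F_n\big].$$

The expected increment of $\sum_{i,j}\omega_{ij}Y_iY_j$ is thus $\Theta^{-1}\mathbb E[F^{\top}|J[n]|-\bar Y[n]^2]$. Sum over $n$ and use $\sum_{i,j}\omega_{ij}Y_iY_j=\bar Y^2+o(1)$. ∎

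### Proof of Lemma 3

We first bound the total amount of cancellation. Let $A_k^\circ=1\{\Phi(Z_k[n])<X_k'[n]\}$, and put

$$U_\pm=(1-\alpha)D^\pm[n]+\alpha T(A[n]-A^\circ)^\pm.$$

Given $\mathcal F_n$, the variable $(A_j[n]-A_j^\circ)^\pm$ is Bernoulli with mean $D_j^\pm[n]$. Since $D^+[n]$ and $D^-[n]$ have disjoint supports, $U_+$ and $U_-$ are conditionally independent. Moreover,

$$D[n+1]=U_+-U_-+\alpha T(A^\circ-A'[n]),$$

and each entry of the last term has expected modulus at most $\varepsilon$. Using $|U_+-U_-|=U_++U_--2\min\{U_+,U_-\}$, we obtain

$$e[n]:=\sum_\pm\mathbb E\,\overline{|D^\pm[n+1]-U_\pm|}\le2\,\mathbb E\,\overline{\min\{U_+,U_-\}}+\varepsilon\le\mathbb E\,\overline{|D[n]|}-\mathbb E\,\overline{|D[n+1]|}+2\varepsilon.$$

Hence any $N$ consecutive values of $e[n]$ have sum at most $1+2\varepsilon N$.

Next we show that nearby opposite discrepancies force cancellation. For $u,v\ge0$ and $b>0$, let

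$$\phi_b(u,v)=\frac{uv}{u+v+b}.$$

This function is increasing and 1-Lipschitz in each of $u,v$. Also $b\phi_b$ is increasing in $b$, and $\min\{u,v\}\le2\phi_b(u,v)+b/2$. If $U,V\ge0$ are independent, with means $u,v>0$ and variances at most $au,av$, the Cauchy–Schwarz inequality gives

$$\mathbb E\phi_b(U,V)\ge\frac{(uv)^2}{\mathbb E[UV(U+V+b)]}\ge\phi_{b+2a}(u,v).\tag{14}$$

The resulting inequality is trivial when $uv=0$.

Put $r=\lceil\varepsilon^{-2/d}\rceil$. For large $K$ and $s\le r$, the entries of $W^{s+1}$ are at most $a_s=C(s+1)^{-d/2}$. Define

$$b_s=(s+1)^{1-d/2}\log(1/\varepsilon),\qquad\Psi_s[n]=b_s\,\mathbb E\,\overline{\phi_{b_s}\big(W^sD^+[n],W^sD^-[n]\big)}.$$

Given $\mathcal F_n$, the variable $(W^sU_\pm)_k$ has mean $(W^{s+1}D^\pm[n])_k$. Its variance is at most $a_s$ times its mean, since $\alpha W^sT\le W^{s+1}$. By (14) and the listed properties of $\phi_b$,

$$\Psi_s[n+1]+b_se[n]\ge\frac{b_s}{b_s+2a_s}\,\Psi_{s+1}[n].$$

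Now $\Psi_0=0$ and $\sum_{s<r}a_s/b_s\le C$. Iteration gives $\Psi_r[n]\le C\sum_{s<r}b_se[n+r-1-s]$. Since $d\le4$, we have $b_s/b_r\le(r+1)/(s+1)$, and so

$$\sum_{n<N}\frac{\Psi_r[n]}{b_r}\le Cr\log(1/\varepsilon)(1+2\varepsilon N)\le C\delta_0N+o(K).\tag{15}$$

Let $\Delta$ be the left side in the lemma, and put $\Sigma=\sum_{n<N}\mathbb E|\bar D[n]|$. We have

$$\overline{|D|}-|\bar D|\le\overline{|W^rD-\bar D\mathbf 1|}+2\,\overline{\min\{W^rD^+,W^rD^-\}}.$$

For the second term, use (15) and $b_r\le\delta_0$. For the first, use the Cauchy–Schwarz inequality and (13), noting that $\mathbb E\zeta_k^2\le\mathbb E|D_k|+\varepsilon$ by (9). This gives

$$\Delta\le\sqrt{C\delta_0N(\Delta+\Sigma+\varepsilon N)}+C\delta_0N+o(K)\le\frac\eta2(\Delta+\Sigma)+\frac{C\delta_0N}\eta+o(K).$$

Rearranging proves the lemma. ∎

### Proof of Lemma 4

Constants may now depend on $\eta$. We first show that

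$$h_k[n]\ge c\quad\text{for all }k\text{ and }m/2\le n\le m.\tag{16}$$

By (4) and (7),

$$\frac\eta3\le\mathbb EX_k[n]\,\big(1-\mathbb EX_k[n]\big)=h_k[n]+\sum_{s<n}\sum_j(\alpha W^sT)_{kj}^2\,h_j[n-1-s].\tag{17}$$

On the complete network the double sum is at most $m/K$, which proves (16).

In cases (b) and (c), we claim that $W_{kj}>0$ implies $h_k[i+1]\ge c\,h_j[i]$ for all $i$. If $j=k$ and $\alpha<1$, this follows from concavity of $x(1-x)$. Otherwise $t_{kj}>0$, and $\alpha t_{kj}\in[c,1-c]$; for $\alpha=1$ this uses that each row of $T$ has at least two positive entries. Given $\mathcal F_i$ and all actions at time $i$ except $A_j[i]$, the two candidate values of $X_k[i+1]$ differ by $\alpha t_{kj}$. One of them therefore lies in $[c/2,1-c/2]$, and it has probability at least $X_j[i](1-X_j[i])$. This proves the claim.

The terms with $s\ge s_0$ in (17) total at most $Cs_0^{1-d/2}+Cm/K$, which is below $\eta/6$ for a large fixed $s_0$. By the claim, the other terms total at most $Ch_k[n]$. This proves (16).

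By Lemma 1(ii), $\mathbb E|B_k[m]|$ is at least half its value in the experiment where both copies start from $X[0]$ and only a chosen set of shocks is perturbed. We use the same letters for that experiment. Equations (4), (9) and (16) remain valid.

**Case (d).** Perturb only $Z_k[m]$. By Lemma 1(iii), Jensen's inequality and (16), $\mathbb E|B_k[m]|=\mathbb E\,\iota(X_k[m])\ge c\varepsilon$.

In the remaining cases we perturb shocks only during the $w$ steps before time $m$, where $w$ depends on $\varepsilon$ but not on $K$. We relabel these steps $0,\dots,w-1$. Then $D[0]=0$, the bound (16) holds throughout the window, and it suffices to bound $\mathbb E|D[w]|$ from below.

**Case (b).** Perturb all shocks in the window, with $w=\lfloor\beta\varepsilon^{-1/2}\rfloor$ for a small constant $\beta$. Define

$$G_\pm[n]=\alpha\sum_{s<n}(1-\alpha)^{n-1-s}\,TB^\pm[s].$$

Then $D=G_+-G_-$, and (9) gives $\mathbb E[B^\pm[n]\mid\mathcal F_n]\le G_\pm[n]+\varepsilon\mathbf 1$. Each entry of $G_\pm[n]$ is a combination of earlier entries of $B^\pm$ with total weight at most one. Induction gives

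$$\mathbb EB_j^\pm[s]\le\varepsilon(s+1),\qquad\mathbb E\big[B_j^+[s]B_l^-[s']\big]\le\varepsilon^2(s+1)(s'+1).\tag{18}$$

For the second bound, induct on $s+s'$. The product vanishes if $(j,s)=(l,s')$. Otherwise, replace the later factor by its conditional mean, using conditional independence when $s=s'$.

Each row of $T$ has a bounded number of positive entries. So the square roots of the weights in an entry of $G_\pm$ have bounded sum. By (18), for $n\le w$,

$$\mathbb E\min\{G_+[n],G_-[n]\}\le\mathbb E\sqrt{G_+[n]G_-[n]}\le C\beta^2\varepsilon\mathbf 1,\qquad\mathbb P(D_k[n]\ne0)\le C\varepsilon w^2\le C\beta^2.$$

Put $y[n]=\mathbb E(G_+[n]+G_-[n])$. For $n<w$ and small $\beta$, (9) and (16) give

$$\mathbb E|B_k[n]|\ge\mathbb E|D_k[n]|+\mathbb E\big[\iota(X_k[n])\,1\{D_k[n]=0\}\big]\ge y_k[n]+c\varepsilon.$$

Hence $y[n+1]\ge Wy[n]+\alpha c\varepsilon\mathbf 1$. It follows that $\mathbb E|D_k[w]|\ge\alpha c\varepsilon w-C\varepsilon\ge c'\sqrt\varepsilon$ for every $k$.

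**Case (c).** Put

$$\lambda=\log(1/\varepsilon),\quad b=\lfloor\varepsilon^{-1/3}\rfloor,\quad w=\lfloor b^2/\lambda^2\rfloor,\quad\ell=\lceil\lambda^3\rceil.$$

Perturb the shocks in the window only inside a cube $\Omega$ of side $b$. For small $\varepsilon$, at most $\varepsilon^{-3}$ agents lie within distance $w+\ell$ of $\Omega$.

The sum $M[n]=\sum_kD_k[n]$ is a martingale with increments $\alpha\sum_k\zeta_k[n]$. Let $V[n]=\sum_k\mathrm{Var}(B_k[n]\mid\mathcal F_n)$. The $k$th summand is at least $(1-|D_k|)\,\mathbb E[|B_k|\mid\mathcal F_n]$. Using (9), Lemma 1(ii)–(iii) and $1-|D_k|\ge X_k(1-X_k)$, we obtain, at times $n<w$,

$$V\ge\sum_k|D_k|(1-|D_k|),\qquad V\ge\frac\varepsilon8\sum_{k\in\Omega}X_k^3(1-X_k)^3=:\Upsilon.\tag{19}$$

Here $\Upsilon\le1$, and $\mathbb E\Upsilon\ge c$ by (16).

The function $f_1$ from the main proof satisfies

$$f_1(z+y)-f_1(z)-f_1'(z)y\ge\frac{y^2}{2(1+|z|+|y|)}.$$

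Given $\mathcal F_n$, the increment $y$ of $M$ has second moment $v=\alpha^2V[n]$ and fourth moment at most $3v^2+4v$. Two applications of the Cauchy–Schwarz inequality bound the conditional mean of the right side below by $v/(2(1+|z|+\sqrt{3v+4}))$. Therefore

$$\mathbb Ef_1(M[w])\ge c\sum_{n<w}\mathbb E\Gamma[n],\qquad\Gamma[n]=\min\Big\{1,\frac{V[n]}{1+|M[n]|}\Big\}.\tag{20}$$

We claim that

$$\sum_{i=n}^{n+\ell}\mathbb E\Gamma[i]\ge c\quad\text{whenever }n+\ell<w.\tag{21}$$

Let $\mathcal E=\{\|W^\ell D[n]\|_\infty\le1/2\}$. In the expansion (4) of an entry of $W^\ell D[n]$, the squared coefficients sum to at most $C\ell^{-1/2}$ for large $K$. Azuma's inequality and a union bound give $\mathbb P(\mathcal E^c)\le2\varepsilon^{-3}e^{-c\sqrt\ell}$, which tends to zero with $\varepsilon$.

Condition on $\mathcal F_n$, assume $\mathcal E$, and put $a=|M[n]|$. If $a<1$, then $\Gamma[n]\ge\Upsilon[n]/2$. If $a\ge1$, let $\sigma$ be the first $i\ge n$ with $V[n]+\dots+V[i]>a/256$. Put $\sigma'=\min\{\sigma,n+\ell\}$ and

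$$\Xi=\alpha\sum_{n\le i<\sigma'}W^{n+\ell-1-i}T\zeta[i].$$

The noise terms before $\sigma'$ have total variance at most $a/256$. By the inequalities of Doob and Markov, with probability at least $1/2$ we have both

$$\max_{n\le i\le\sigma'}|M[i]-M[n]|\le a/2\quad\text{and}\quad\|\Xi\|_2^2\le a/64.$$

On this event, suppose that $\sigma>n+\ell$. Then $D[n+\ell]=W^\ell D[n]+\Xi$, so at most $a/4$ of its entries exceed $3/4$ in modulus. The moduli of all its entries sum to at least $a/2$. By (19), $V[n+\ell]\ge a/16$, a contradiction. So $\sigma\le n+\ell$, and

$$\sum_{i=n}^{\sigma}\Gamma[i]\ge\frac{a/256}{1+3a/2}\ge\frac1{640}.$$

Combining the two cases, the left side of (21) is at least $c\,\mathbb E[\Upsilon[n]1_{\mathcal E}]\ge c'$. This proves the claim.

Now $f_1(M)\le|M|\log(1+|M|)\le4\lambda|M|$. By (20) and (21),

$$\sum_k\mathbb E|D_k[w]|\ge\mathbb E|M[w]|\ge cw/\lambda^4.$$

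Most of this sum lies near $\Omega$. Indeed, $\mathbb E|D[n+1]|\le W(\mathbb E|D[n]|+\varepsilon1_\Omega)$. By Azuma's inequality for the random walk $W$, agents outside the concentric cube $\Omega'$ of side $3b$ contribute at most $6\varepsilon b^3w\,e^{-b^2/(2w)}\le6we^{-\lambda^2/2}$, which is negligible.

In the original experiment we therefore have $\sum_{k\in\Omega'}\mathbb E|B_k[m]|\ge cw/\lambda^4$ for every cube $\Omega'$ of side $3b$. Averaging over all such cubes gives

$$\mathbb E\,F^{\top}|B[m]|\ge\frac{cw}{b^3\lambda^4}\ge c'\varepsilon^{1/3}\lambda^{-6}.\qquad∎$$
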